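# Approximability of the Euclidean Capacitated Vehicle Routing Problem with Time Windows and arbitrarily many depots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the Capacitated Vehicle Routing Problem with Time Windows for $n$ unit-demand customers and $m$ depots in $\mathbb R^d$, capacity $q$, and $p$ disjoint time windows that prescribe the order of service. For any fixed $d$ and $\varepsilon$, we find a $(1+\varepsilon)$-approximate solution in time $(n+m)^2\,2^{O(\min\{p,q\}\log^{d+3}q)}$, whether or not the vehicles must return to their own depots. For any fixed $\delta>0$, this is an Efficient Polynomial Time Approximation Scheme (EPTAS) for all $m$ and $p$ if $q\le(\log n)^{1-\delta}$. It is also an EPTAS for all $m$ if $p\le(\log n)^{1-\delta}$ and $\log q\le(\log n)^{\delta/(d+4)}$. The planar scheme of Khachay and Ogorodnikov needs $p^3q^4=O(\log n)$ and $(pq)^2\log m=O(\log n)$. When the vehicles must return, we prove that the unrestricted problem has no PTAS even in the plane unless P = NP. For that setting, the Exponential Time Hypothesis also rules out replacing $p$ by $p^{1-\delta}$ in our bound.

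*Keywords:* Capacitated Vehicle Routing Problem, Time Windows, Multiple Depots, Approximation Schemes, Hardness of Approximation

## 1. INTRODUCTION

The Capacitated Vehicle Routing Problem (CVRP) goes back to Dantzig and Ramser (1959). It asks for a cheapest family of routes that start and end at *depots* and serve all *customers*, with no route exceeding the vehicle *capacity*. Its variants and applications are surveyed in (Toth and Vigo, 2014).

In the CVRP with Time Windows (CVRPTW), every customer also has a time interval for its service. We use the model of (Khachay and Ogorodnikov, 2019a), where the windows are disjoint and constrain only the order of visits. With several depots there are two settings. In CVRPTW1 a route may end at any depot, and in CVRPTW2 it must end where it began.

We ask how large the number of depots $m$, the number of windows $p$, and the capacity $q$ can be before polynomial time approximation schemes (PTAS) cease to exist. For both settings in any fixed dimension, we give a scheme whose exponential factor is independent of $m$ and has exponent $\min\{p,q\}$ times a power of $\log q$ (Theorem 1). For CVRPTW2, we show under the Exponential Time Hypothesis (ETH) that this dependence on $p$ is essentially optimal already in the plane (Theorem 2).

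### 1.1 Related work

For one depot in the plane and no windows, Haimovich and Rinnooy Kan (1985) obtained a PTAS for very small capacities. Building on (Arora, 1998), Das and Mathieu (2015) gave a quasi-polynomial scheme for all capacities. Adamaszek et al. (2010) derived from it a PTAS for $q\le2^{\log^\delta n}$, where $\delta=\delta(\varepsilon)$. The quasi-polynomial bound was lowered by Jayaprakash and Salavatipour (2023), and then to $n^{O(\log\log n)}$ by Sitters (2025). A PTAS for several depots and small capacity appears in (Cardon et al., 2008). For arbitrarily many depots in a general metric, constant factors are known, see (Friggstad and Mömke, 2025).

For a bounded number of windows, quasi-polynomial schemes were proposed in (Song et al., 2016) and, with multiple depots, in (Song and Huang, 2017). Khachay and Ogorodnikov (2019b) treated a single depot with growing $p$ and $q$. Some of these single-depot results reach parameter ranges that ours do not.

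The closest work is (Khachay and Ogorodnikov, 2019a). Its main theorem announces a planar multiple-depot scheme whose running time contains the factor $m^{O((pq/\varepsilon)^2)}$. That scheme is stated to be a PTAS for
$$p^3q^4=O(\log n),\qquad (pq)^2\log m=O(\log n).\tag{1}$$
Theorem 1 covers all capacities allowed by (1), and larger ones, with no condition on $p$ or $m$. Its dependence on $\varepsilon$ is worse. We know of no earlier result that excludes a PTAS for this model in fixed dimension.

Several of our tools are borrowed. The first decomposition uses the shifting idea of Baker (1994), in the manner of Adamaszek et al. (2010). Shifted quadtrees and portals are due to Arora (1998). The idea of bounding only the total load of similar routes, treating them as a flow and balancing the loads afterwards, is taken from (Sitters, 2025). Our relay lemma is akin to linear grouping (Fernandez de la Vega and Lueker, 1981) and to the extra tours of Jayaprakash and Salavatipour (2023).

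Section 2 defines the problem. Section 3 reduces it to instances of size polynomial in $q$, and Section 4 solves those. Section 5 proves the lower bound, and Section 6 lists open questions.

## 2. PROBLEM STATEMENT

An instance consists of $n$ customers $X$ and $m$ depots $Y$ in $\mathbb R^d$, a capacity $q\ge2$, and a window $t(x)\in\{1,\dots,p\}$ for every customer $x$. Several customers may share a location.

(i) A *feasible route* is a sequence $R=y,x_1,\dots,x_s,y'$ with $y,y'\in Y$, $s\le q$, and $t(x_1)\le\dots\le t(x_s)$. Its cost $w(R)$ is its Euclidean length.

(ii) In CVRPTW1 all pairs $(y,y')$ are allowed. In CVRPTW2 we require $y=y'$.

(iii) The goal is to serve every customer exactly once by feasible routes of minimum total cost, denoted by OPT. The number of routes is not limited.

To treat both settings together, put
$$\gamma(a,b)=\min\{\|y-a\|+\|b-y'\|:\ (y,y')\text{ is allowed}\}.$$
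This function is 1-Lipschitz in each argument and is computable in time $O(m)$. Also $\gamma(x,x)=2r(x)$, where $r(x)$ is the distance from $x$ to $Y$.

A *path* is a sequence of vertices $(z,\tau)\in\mathbb R^d\times\{1,\dots,p\}$ with nondecreasing *labels* $\tau$. Each vertex is either a customer $(x,t(x))$ or an auxiliary vertex. The *load* of a path is its number of customers. Its *cost* is its length plus $\gamma(a,b)$, where $a$ and $b$ are its first and last points.

Deleting a vertex never increases the cost. So a path of load at most $q$ yields a feasible route that is no more expensive. Every route $R$ of an optimal solution satisfies
$$2\max_{x\in R}r(x)\le w(R)\le2q\max_{x\in R}r(x),\tag{2}$$
where the upper bound holds because its customers could be served one at a time.

We count arithmetic operations on real numbers. We assume that $\varepsilon$ is small and that $1/\varepsilon$ is a power of two. It suffices to reach the ratio $1+O(\varepsilon)$. Hidden constants in estimates of costs depend only on $d$. Those in running times, in counts, and in $q^{O(1)}$ may also depend on $\varepsilon$.

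## 3. REDUCTION TO SMALL INSTANCES

The reduction rests on three points.

(i) The instance splits into independent parts, each lying on a grid of size $q^{O(1)}$.

(ii) A few spare vehicles waiting at a point allow us to round the times of all visits to that point.

(iii) If a part has many customers, such rounding leads to a small linear program with negligible rounding error.

Call an instance *bounded* if $X\subset\{0,\dots,G\}^d$ and $q\le r(x)\le G$ for all $x$, where $G=q^{O(1)}$. Such an instance needs at least $n/q$ routes, each of cost at least $2q$. Hence $\mathrm{OPT}\ge2n$.

**Lemma 1.** In time $O((n+m)^2)$, and with the loss of a factor $1+O(\varepsilon)$, the problem reduces to bounded instances with at most $n/\varepsilon^2$ customers in total.

*Proof.* Customers with $r(x)=0$ are served for free. Put $k=1/\varepsilon$ and $\beta=q/\varepsilon$, and place every other customer in the *layer* $\lfloor\log_\beta r(x)\rfloor$. Draw $i,j\in\{0,\dots,k-1\}$ independently and uniformly. Group the layers into *bands* of $k$ consecutive layers, with offset $i$.

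For the band $\rho\le r(x)<\beta^k\rho$, put $\lambda=2q\beta^{k+1}\rho$. Cut this band into *parts* by the grid of side $k\lambda$, shifted by $j\lambda$ in every coordinate.

Take a route $R$ of an optimal solution, and let $\bar r=\max_{x\in R}r(x)$. Serve its customers with $r(x)\le\bar r/\beta$ one at a time. By (2), this costs at most $2\varepsilon\bar r\le\varepsilon w(R)$.

The remaining customers of $R$ lie in at most two consecutive layers. By (2), their diameter is less than the value $\lambda$ of any band they meet. So they meet at most $2^{d+1}$ parts, and they meet more than one with probability at most $(d+1)\varepsilon$. Serve them by one shortcut of $R$ per part.

Thus the expected sum of the optima of the parts is at most $(1+O(\varepsilon))\mathrm{OPT}$. We try all $k^2$ pairs $(i,j)$ and keep the best result.

Finally, move the $n'$ customers of a part to a grid of mesh $\varepsilon\rho/q$. The cost of any solution changes by $O(\varepsilon\rho n'/q)$, while the optimum is at least $2\rho n'/q$. Scaling the mesh to 1 and translating gives a bounded instance. ∎

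Let $H$ be a set of windows, called *stamps*. A *gap* is an open interval between two consecutive stamps. A *spare* at a point $z$ is a path without customers that contains the vertices $(z,\tau)$, $\tau\in H$, consecutively.

**Lemma 2 (relays).** In a family of paths, let some auxiliary vertices at a point $z$ be marked. Suppose that their labels lie in $[\min H,\max H]$, with at most $f$ of them in each gap. Add $f$ spares at $z$. Then exchanges of tails at $z$ remove all marked vertices whose labels are not stamps, without changing the total length. Each neighbour of a removed vertex becomes adjacent to a vertex of a spare at $z$ instead.

*Proof.* Let a path $A,(z,j),B$ contain a marked vertex with $j$ in the gap $(\tau,\tau')$. The spares provide $f$ steps from $(z,\tau)$ to $(z,\tau')$. Take an unused one, lying on a path $A',(z,\tau),(z,\tau'),B'$. This path has no label in the gap, so the two paths are different. Replace them by
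$$A,(z,\tau'),B'\qquad\text{and}\qquad A',(z,\tau),B.$$
The labels are still nondecreasing and the total length is the same. All other unused steps are intact, so we can repeat. ∎

Given $v$ labels and any $f\ge0$, we choose as stamps every $(f+1)$-th label in sorted order and the two ends of the available range of windows. Then each gap contains at most $f$ of the labels, and
$$|H|\le v/(f+1)+2.\tag{3}$$

**Lemma 3.** There is $n_0=q^{O(1)}$ such that any bounded instance with $n>n_0$ can be solved within a factor $1+O(\varepsilon)$ in time $(m+n\log n)q^{O(1)}$.

*Proof.* Apply (3) to the windows of all customers with $f=\lfloor n/g\rfloor$, where $g$ is chosen below. Call the stamps and the gaps *epochs*. There are at most $2g+3$ of them. We first find a near-optimal solution in which no route serves two customers in one gap.

View each optimal route as a path starting at its first customer, located at $a$. After its $i$-th customer $x$, located at $z$, insert a marked vertex $(z,t(x))$. Give both vertices the *state* $(a,i,z)$.

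For each of the $q^{O(1)}$ states, apply Lemma 2 with $f$ spares that go from $(a,1)$ to $z$ and end there. Their vertices at $z$ receive the same state. A spare costs $O(G)$, so all spares together cost at most $\varepsilon n$ for a suitable $g=q^{O(1)}$.

Tails are exchanged only at equal states. Hence all states on a path have its first point as their $a$, and the exchanges preserve the total cost. Along a path, the index $i$ never decreases, and it increases at each customer. So all loads remain at most $q$. In the end, every customer is followed by a vertex whose label is a stamp. Shortcutting gives the required solution.

Now form an acyclic network with nodes $(a,i,z,e)$, where $a,z$ are grid points, $1\le i\le q$, and $e$ is an epoch. It has the following arcs:

- from the source to each $(a,1,a,e)$, of cost 0;
- from $(a,i,z,e)$ to $(a,i+1,z',e')$, of cost $\|z-z'\|$, if $e'$ is later than $e$ or $e'=e$ is a stamp;
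- from each $(a,i,z,e)$ to the sink, of cost $\gamma(a,z)$.

Round the costs up to multiples of $\varepsilon$. Find a cheapest fractional flow such that, for each $(z,e)$, the total flow through the nodes $(\cdot,\cdot,z,e)$ is at least the number of customers at $z$ in epoch $e$. This linear program has $q^{O(1)}$ variables and constraints. By the solution constructed above, its value is at most $\mathrm{OPT}+O(\varepsilon n)$.

Decompose the flow into $q^{O(1)}$ source–sink paths and round their weights up. This adds $q^{O(1)}$ to the cost, which is at most $\varepsilon n$ for $n>n_0$. Assign the customers to visits with the right location and epoch, and skip the surplus visits. Each route has at most one customer in any gap, so it is feasible. ∎

## 4. APPROXIMATION SCHEME

It remains to solve bounded instances with $n=q^{O(1)}$. After deleting unused windows, we have $p\le n$. The scheme has three ingredients.

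(i) Similar routes are collected into *bundles*, for which only the total load matters.

(ii) Steps between customers are led through portals. By Lemma 2, each portal needs only $O(\min\{p,q\})$ labels per bundle.

(iii) A dynamic program records the degrees and the connectivity at these labelled portals, and does not follow individual routes.

Choose $L=O(\log q)$ with $\varepsilon2^L\ge4qG$. For a shift $u\in\{0,\dots,2^{L-1}-1\}^d$, take the root cell $\{0,\dots,2^L-1\}^d-u$. Divide it recursively into $2^d$ equal *cells*, down to single points. We try all $q^{O(1)}$ shifts.

Put $\Lambda=28/\varepsilon^3$. Let $Q$ be a cell, and let $D$ be $\varepsilon$ times its side. A *frame* attached to $Q$ consists of:

- *junctions* $z_0,\dots,z_\Lambda$ on the grid of mesh $D/\Lambda^2$ in the cube spanned by $Q$, with $\|z_i-z_{i-1}\|\le3D/\Lambda$;
- windows $1=\tau_0\le\dots\le\tau_\Lambda=p$;
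- a *size* $k$, which is either 1 or at least $1/\varepsilon$.

A *bundle* is a frame together with $\Lambda$ *stages*. Stage $i$ consists of $k$ paths from $(z_{i-1},\tau_{i-1})$ to $(z_i,\tau_i)$, whose customers lie in $Q$ within distance $2D/\Lambda$ of $z_{i-1}$. The total load of the bundle must be at most $q$ if $k=1$, and at most $(1+\varepsilon)qk$ otherwise. Its cost is the total length of its paths plus $k(\gamma(z_0,z_\Lambda)+\varepsilon D)$.

**Lemma 4.** A bundle can be converted in polynomial time into feasible routes that serve the same customers and cost at most $1+5\varepsilon$ times as much.

*Proof.* Concatenate the stage paths into $k$ *tracks* from $z_0$ to $z_\Lambda$. If $k=1$, we are done. Otherwise, list all customers by stage and then by window, keeping the order of each track. The windows are nondecreasing along this list.

Put $b=\lceil\varepsilon q\rceil$. Cut the list into *phases* of $b\lceil\varepsilon k\rceil$ customers, the last one possibly shorter. There are at most $2/\varepsilon^2$ phases. Within a phase, cut each track into *segments* of $b$ customers, again allowing a shorter last one. A phase has at most $k+\lceil\varepsilon k\rceil\le2k$ segments.

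Use $k'=k+\lceil4\varepsilon k\rceil\le(1+5\varepsilon)k$ vehicles. In each phase, give every vehicle one segment, possibly empty, with larger segments going to less loaded vehicles. This respects the windows, and any two loads always differ by at most $b$. The final average load is at most $(1-\varepsilon)q$. If one load exceeded $q$, all loads would be at least $q+1-b>(1-\varepsilon)q$. So the capacity is respected.

Let $S$ be the length of the polygonal line $z_0,\dots,z_\Lambda$. For a customer $x$ of stage $i$, let $\lambda(x)$ be the length of this line up to $z_{i-1}$. For a nonempty segment $\sigma$ from $x$ to $x'$, let $e(\sigma)$ be its length along its track minus $(\lambda(x')-\lambda(x))$.

A vehicle that starts at $z_0$, traverses its segments and ends at $z_\Lambda$ travels at most
$$S+\sum_\sigma\bigl(e(\sigma)+4D/\Lambda\bigr),$$
because it can follow the polygonal line between segments. A track passes through all junctions, so its length is at least
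$$S+\sum_\sigma\bigl(e(\sigma)-3D/\Lambda\bigr).$$
Each sum runs over the segments of the vehicle or track in question. There are at most $4k/\varepsilon^2$ nonempty segments in all. Hence the cost of the vehicles exceeds that of the tracks by at most
$$5\varepsilon k\bigl(S+\gamma(z_0,z_\Lambda)\bigr)+\frac{28kD}{\varepsilon^2\Lambda}.$$
The first term is at most $5\varepsilon$ times the cost of the tracks. The second equals $\varepsilon kD$, which is included in the cost of the bundle. ∎

Put $M=\Lambda L/\varepsilon$. The *portals* of a cell of side $s>1$ are the $O(L^d)$ points of a grid of mesh $s/M$ in its cube. A one-point cell is its own portal. A *hub* of a cell $C$ is an auxiliary vertex $(z,\tau)$ at a portal of $C$. Hubs of different cells or different stages are regarded as distinct.

A *plan* is a family of bundles that serves each customer once and has the following properties, with the constants given by the next proof.

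(a) Each cell has $O(1)$ bundles attached to it, each of size at most $2n$.

(b) In a bundle attached to $Q$, the inner auxiliary vertices of the stage paths are hubs of cells $C\subseteq Q$. A stage uses at most $\min\{p,q/\varepsilon+2\}$ labels at each portal of each cell, and visits each hub $O(n)$ times.

(c) Each neighbour of a customer $x$ is an end of its stage path or a hub of a cell containing $x$. Adjacent hubs belong to the same cell.

**Lemma 5.** For some shift, there is a plan of cost at most $(1+O(\varepsilon))\mathrm{OPT}$.

*Proof.* We transform an optimal solution in three steps.

*Attaching routes to cells.* Choose the shift uniformly at random. The cells of side $s$ split a set of integer points of diameter $D$ with probability at most $dD/s$.

For a route $R$, let $D$ be the power of two with $D/2<w(R)\le D$. Its customers meet at most $2^d$ cells of side $D/\varepsilon$, and more than one with probability at most $d\varepsilon$. Attach to each of these cells the shortcut of $R$ that serves its customers there. The expected extra cost is $O(\varepsilon)\mathrm{OPT}$. The values $D$ of all resulting routes sum to $O(\mathrm{OPT})$, so we can afford a further $O(\varepsilon D)$ for each route.

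Let $s(x,x')$ be the side of the smallest cell containing $x$ and $x'$, or 0 if their locations coincide. Summing over the levels gives $\mathbb E\,s(x,x')=O(L\|x-x'\|)$. The function $s$ satisfies the triangle inequality, so shortcuts do not increase its sum along a route. By Markov's inequality, we can fix a shift for which the extra cost is $O(\varepsilon)\mathrm{OPT}$ and
$$\sum s(x,x')=O(L)\,\mathrm{OPT},\tag{4}$$
where the sum is over consecutive customers of the attached routes.

*Forming bundles.* Consider a route attached to $Q$. Cut its part between the first and last customers into $\Lambda$ pieces of equal length. Move the $\Lambda+1$ ends of the pieces to the grid of mesh $D/\Lambda^2$, and label them consistently with the windows. This costs $O(D/\Lambda)$ and gives the distance conditions of a bundle.

The *signature* of the route consists of these junctions and the loads of the pieces, rounded up to multiples of $\varepsilon q/\Lambda$. There are $O(1)$ signatures per cell. The rounded loads of a signature sum to at most $(1+\varepsilon)q$.

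Put $J=(\Lambda/\varepsilon+2)^\Lambda$, and suppose that a signature has $k$ routes. If $k<J/\varepsilon^2$, make each of them a bundle of size 1.

Otherwise, apply Lemma 2 at each inner junction with $f=\lfloor\varepsilon k/\Lambda\rfloor$. The spares for junction $i$ pass the earlier junctions with label 1 and the later ones with label $p$. By (3), at most $\Lambda/\varepsilon+2$ labels remain at each junction. Every resulting path has one piece of each index, and that piece is either original or empty. So its load is at most $(1+\varepsilon)q$.

Keep one vertex per junction on each path, and group the paths by the labels of their inner junctions. There are at most $J$ groups. Fill each group up to at least $1/\varepsilon$ paths with empty ones. The groups are now bundles. In all, we have added at most $\varepsilon k+J/\varepsilon\le2\varepsilon k$ paths, each of cost $O(D)$.

*Inserting hubs.* For consecutive customers $x,x'$ on a stage path, let $C$ be the smallest cell containing both. Insert between them a marked vertex with label $t(x)$ at the portal of $C$ nearest to $x$. By (4), this costs $O(\varepsilon)\mathrm{OPT}$ in total.

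Fix a stage of a bundle of size $k$. It has at most $2qk$ marked vertices. If $v$ of them belong to a given portal of a given cell, apply Lemma 2 to them with $f=\lfloor\varepsilon v/q\rfloor$. The spares go from the start of the stage to the portal and then to the end of the stage. By (3), at most $q/\varepsilon+2$ labels remain.

The stage receives at most $\lfloor2\varepsilon k\rfloor$ spares. Each has length $O(D/\Lambda)$, because a used portal is within $O(D/(\varepsilon M))$ of a customer of the stage. Add direct empty paths so that all stages of the bundle have $k+\lfloor2\varepsilon k\rfloor$ paths. The cost of the bundle grows by $O(\varepsilon kD)$, and a bundle of size 1 keeps its size. Properties (a)–(c) now hold. ∎

**Lemma 6.** For a given shift, one can find in time $m\,2^{O(\min\{p,q\}L^{d+3})}$ a family of bundles that serves each customer once and costs no more than any plan.

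*Proof.* Represent a stage by a directed multigraph on its start, its end, and its hubs. A customer $x$ with neighbours $u,v$ becomes an arc $(u,v)$ of length $\|u-x\|+\|x-v\|$. The other steps are *empty* arcs.

We build these multigraphs during a depth-first traversal of the cells, using the following moves.

(i) On entering a cell $C$, choose its frames subject to (a). Pay $k(\gamma(z_0,z_\Lambda)+\varepsilon D)$ for each frame, and *open* the starts and ends of its stages. Then, for each stage attached to $C$ or to an ancestor of $C$, open a set of hubs of $C$ subject to (b).

(ii) In a one-point cell, process the customers in a fixed order. For a customer $x$, choose an open stage whose distance condition it meets. Add an arc through $x$ between two open vertices of this stage with labels $\tau\le t(x)\le\tau'$, and pay its length.

(iii) At any time, we may add and pay for an empty arc between open vertices of one stage with nondecreasing labels. No arc of either kind may enter a start or leave an end.

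(iv) On leaving $C$, close its hubs. Each must have equal in-degree and out-degree and, unless isolated, must be weakly connected to a vertex that stays open. Then close the bundles attached to $C$. For each, check the load bound and check that all its starts and ends have degree $k$.

A state records the position in the traversal, the open frames with their loads, the open vertices with their degrees, and the partition of the open vertices into weak components. Degrees are limited to $O(n)$. These data determine which moves are allowed and what they cost.

At any time there are $O(L)$ open stages. Each has hubs in at most $L+1$ cells, so there are $O(\min\{p,q\}L^{d+2})$ open vertices. Each vertex or frame is described by $O(\log q)=O(L)$ bits. A cheapest complete sequence of moves is therefore a shortest path in a graph with $2^{O(\min\{p,q\}L^{d+3})}$ states.

Consider any complete sequence. By (iv) and induction, every arc of a stage is weakly connected to its start or its end. All hubs are balanced. Adding $k$ arcs from the end to the start thus gives a connected Eulerian multigraph, apart from isolated vertices. Removing these arcs from an Euler circuit leaves $k$ paths with nondecreasing labels that use all arcs. So the sequence defines bundles of the cost paid.

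Conversely, take a plan. By (c), each of its arcs can be added while both ends are open. When a visited hub is closed, follow a path through it up to the first vertex that is not closed. All arcs on the way have been added, so this vertex is open. Thus the tests in (iv) succeed, and the plan defines a complete sequence. ∎

We apply Lemma 1, solve the large parts by Lemma 3, and solve the small parts by Lemmas 4–6. There are $O(n)$ parts in total. This proves the main result.

**Theorem 1.** For any fixed $d$ and $\varepsilon>0$, a $(1+\varepsilon)$-approximate solution of CVRPTW1 or CVRPTW2 in $\mathbb R^d$ can be found deterministically in time
$$(n+m)^2\cdot2^{O(\min\{p,q\}\log^{d+3}q)}.$$

The scheme is a PTAS whenever $\min\{p,q\}\log^{d+3}q=O(\log n)$. For any fixed $\delta>0$, the exponent is $o(\log n)$, and the scheme is an EPTAS, in each of the following ranges:

- $q\le(\log n)^{1-\delta}$, with $p$ and $m$ arbitrary;
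- $p\le(\log n)^{1-\delta}$ and $\log q\le(\log n)^{\delta/(d+4)}$, with $m$ arbitrary.

Since we may assume $q\le n$, the scheme runs in quasi-polynomial time for all $q$ and $m$ if $p$ is polylogarithmic in $n$.

## 5. LOWER BOUND

This section concerns CVRPTW2 in a fixed dimension $d\ge2$. We use a known consequence of the quasi-linear PCP theorem (Dinur, 2007) and the linear-size reductions of Papadimitriou and Yannakakis (1991).

**Fact.** There are a constant $\kappa>0$ and a polynomial time reduction that maps a 3-CNF formula with $s$ clauses to a graph of bounded degree with $N\le s\log^{O(1)}s$ vertices. Any estimate of the independence number $\alpha$ of this graph with error at most $\kappa N$ decides whether the formula is satisfiable.

Under ETH, satisfiability cannot be decided in time $2^{o(s)}$ (Impagliazzo et al., 2001). We encode $\alpha$ in a routing instance as follows.

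(i) *Guide* customers make one vehicle per edge of the graph travel from right to left. These vehicles must come back, and can serve other customers on the way almost for free.

(ii) *Private* sites reward having exactly one returning vehicle in the window of each edge.

(iii) The vehicle of an edge $uv$ passes the sites of $u$ or those of $v$. A site of $v$ needs no route of its own only if all edges at $v$ choose it, and such vertices form an independent set.

We may assume that the graph has no isolated vertices. Number its edges $1,\dots,K$, so that $N/2\le K=O(N)$. Let $c$ be a large integer constant, and assume $N\ge c$. Until the end of the proof of Lemma 7, hidden constants do not depend on $c$. Put
$$\ell=c\lceil N^{1/(d-1)}\rceil,\qquad Z=2c^2\ell K,\qquad a=2c\ell,\qquad h=aK=Z/c,\qquad q=2Z.$$
We call the first coordinate horizontal.

*Guides.* For $0\le k\le cK$ and $1\le i\le K$, place a customer with window $k+1$ at
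$$(Z-ka,\ -h-2ai,\ 0,\dots,0).$$

*Sites.* Give each vertex and each edge its own *lane* $y\in\mathbb Z_{\ge0}^{d-1}$ with $\|y\|=O(\ell/c)$. For $1\le j\le Z$, *column* $j$ is the hyperplane with first coordinate $j-\frac12$. Divide the columns into $c^2K$ *periods* of $2\ell$ consecutive columns.

The first $\ell$ columns of a period are *private* and have a site in the lane of every edge. The site of edge $e$ holds one $e$-*customer*. The other $\ell$ columns have a site in the lane of every vertex. The site of vertex $v$ holds one $e$-customer for each edge $e$ at $v$. All $e$-customers have window $cK+1+e$.

*Depots.* Place a depot at distance $1/4$ from each site, in the positive direction of the second coordinate.

**Lemma 7.** This instance satisfies
$$\left|\mathrm{OPT}-2KZ-\tfrac14(N-\alpha)Z\right|=O(NZ/c).$$

*Proof.* For the upper bound, take a maximum independent set $I$. Let each edge choose its end in $I$ if it has one, and any end otherwise.

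The route of edge $e$ starts at the depot of its chosen site in column $Z$. It serves the guides with $i=e$ from right to left. It then serves one $e$-customer per column from left to right, using its own lane and that of its chosen end. Its load is $cK+1+Z\le q$. It travels $O(h)$ to and from the guides and makes $O(Z/\ell)$ lane changes, each of length $O(\ell/c)$. So it costs $2Z+O(Z/c)$.

Only sites of vertices outside $I$ can still have unserved customers. There are $(N-\alpha)Z/2$ such sites, and each is served by one route of cost $1/2$. This proves the upper bound.

For the lower bound, take an optimal solution. Call a route *long* if it serves a guide, and *short* otherwise. A long route costs at least $2h$, and $\mathrm{OPT}=O(NZ)$. So there are $O(cN)$ long routes.

*Cost of the long routes.* For $\xi\in(0,Z)$, let $A(\xi)$ be the number of arcs of long routes that cross the hyperplane with first coordinate $\xi$ rightwards. We ignore the finitely many $\xi$ whose hyperplane contains an input point. Since the routes are closed, $A(\xi)$ arcs also cross it leftwards. Let $B(\xi)$ count those leftward arcs that join two site customers.

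Let $Z-ka<\xi<Z-(k-1)a$. By the window constraints, each of the $K$ guides with index $k$ is preceded on its route by a depot, by a guide with the same index $k$, or by a guide further to the right. Let $s_k$ and $v_k$ count the first two cases. In the third case the arc crosses $\xi$ leftwards. Hence $A(\xi)\ge K-s_k-v_k+B(\xi)$, and
$$2(A+s_k+v_k)\ \ge\ 2K+2\max\{B,A-K\}\ \ge\ 2K+B+(A-K)^+.\tag{5}$$

Let $W$ be the number of arcs of long routes that join two customers of the same edge in one column. These arcs have length at least 1, and those counted by $v_k$ have length at least $2a$. Neither kind has horizontal extent. So the long routes cost at least
$$\int_0^Z2A\,d\xi+2a\sum_kv_k+W.$$
Also $a\sum_ks_k=O(acN)=O(Z)$. Integrating (5), we find that the long routes cost at least
$$2KZ+\Phi-O(Z),\qquad\text{where}\quad\Phi=W+\int_0^Z\bigl(B+(A-K)^+\bigr)d\xi.\tag{6}$$

*Sites left to the short routes.* The $e$-customers of a long route are consecutive on it, and we call them an $e$-*run*. An edge $e$ is *clean* in a period if no $e$-run has its first or last customer there. Each long route has at most $K$ runs, so only $O(cN^2)$ edge–period pairs are not clean.

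Fix a period and a clean edge $e$. Let $A_e$ and $B_e$ count the rightward and leftward crossings by arcs inside $e$-runs. No such run starts or ends in the period, so $\varphi_e=A_e-B_e$ is constant there.

For a column $j$ of the period, let $n_{e,j}$ be the number of its $e$-customers served by long routes. Let $W_{e,j}$ be the number of arcs that join two of them. Each of these customers has two incident arcs in its run. Such an arc either stays in the column or covers half of the interval $[j-1,j]$. Therefore
$$n_{e,j}\le W_{e,j}+\int_{j-1}^j(A_e+B_e)\,d\xi=\varphi_e+\omega_{e,j},\tag{7}$$
where $\omega_{e,j}=W_{e,j}+2\int_{j-1}^jB_e\,d\xi\ge0$.

Pair a private column $j$ with the column $j'=j+\ell$. Let $U$ be the set of vertices whose sites in column $j'$ are not visited by short routes. Write $[e\subseteq U]$ for the indicator that both ends of $e$ lie in $U$. Every clean edge satisfies
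$$[e\subseteq U]\ \le\ (1-n_{e,j})+(\varphi_e-1)+\omega_{e,j}+\omega_{e,j'}.\tag{8}$$
Indeed, the right side is nonnegative by (7) for $j$. If $e\subseteq U$, then $n_{e,j'}=2$. In that case (7) for $j'$ and $n_{e,j}\le1$ show that the right side is at least 1.

Let $b$ be the number of edges that are not clean in this period. Then
$$\sum_{e\text{ clean}}(\varphi_e-1)\le b+\int_{j-1}^j(A-K)^+d\xi.$$
Moreover, $|U|\le\alpha+\sum_e[e\subseteq U]$, since deleting one end of each edge inside $U$ leaves an independent set.

In columns $j$ and $j'$, the short routes visit $N-|U|+\sum_e(1-n_{e,j})$ sites. By (8) and the last two estimates, this number is at least
$$N-\alpha-2b-\int_{j-1}^j(A-K)^+d\xi-\sum_{e\text{ clean}}(\omega_{e,j}+\omega_{e,j'}).$$
Sum over all $Z/2$ pairs of columns. The terms $2b$ contribute $O(\ell cN^2)=O(NZ/c)$, and the integrals and the terms $\omega$ contribute at most $2\Phi$. So the short routes visit at least
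$$\tfrac12(N-\alpha)Z-2\Phi-O(NZ/c)\tag{9}$$
sites.

A route through one site costs at least $1/2$. A closed route through $k\ge2$ sites costs at least $k$, since the sites are at least 1 apart. Hence the short routes cost at least half of (9). Adding (6) cancels $\Phi$, and $N\ge c$ gives the claim. ∎

The cost of a $(1+\varepsilon)$-approximate solution thus determines $\alpha$ with error $O(N/c+\varepsilon N)$. This is below $\kappa N$ for a large constant $c$ and a small constant $\varepsilon$. For this $c$, the instance has
$$p=O(N),\qquad q=O(N^{d/(d-1)}),\qquad n+m=O(N^3).\tag{10}$$

**Theorem 2.** For every $d\ge2$, there is $\varepsilon_d>0$ such that approximating CVRPTW2 in $\mathbb R^d$ within $1+\varepsilon_d$ is NP-hard. Under ETH, for every $\delta\in(0,1/2)$, this ratio cannot be reached

(i) in time $2^{O(p^{1-\delta})+\log^{O(1)}(n+m)}$;

(ii) in time $2^{O(q^{1-1/d-\delta})+\log^{O(1)}(n+m)}$;

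(iii) in polynomial time on instances with $p\le(\log n)^{1+\delta}$ and $q\le(\log n)^{d/(d-1)+\delta}$.

*Proof.* NP-hardness follows from the Fact and Lemma 7. By (10), an algorithm as in (i) or (ii) would decide satisfiability in time $2^{O(N^{1-\delta})}+s^{O(1)}=2^{o(s)}$.

For (iii), add customers with window 1 at the location of a depot until $n=2^{\lceil N^{1-\eta}\rceil}$. The optimum does not change. For a small $\eta=\eta(\delta,d)>0$ and large $N$, the values in (10) satisfy the restrictions of (iii). Polynomial time is then again $2^{o(s)}$. ∎

Consider, for example, planar CVRPTW2 with $q\le\log^3n$ and any number of depots. It has an EPTAS for $p\le(\log n)^{1-\delta}$. Under ETH, it has no PTAS if $p$ may reach $(\log n)^{1+\delta}$. Part (ii) also shows that, under ETH, the $q$ in $\min\{p,q\}$ cannot be replaced by one power $q^{1-\delta}$ in all dimensions.

## 6. CONCLUSION

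For the unit-demand CVRPTW with disjoint ordered windows in fixed dimension, we obtained an approximation scheme that needs no restriction on the number of depots. If $q\le(\log n)^{1-\delta}$, it needs none on the number of windows either. When the vehicles must return to their own depots, some restriction is unavoidable unless P = NP, and our dependence on $p$ is essentially optimal under ETH.

We leave two questions open. In a given dimension $d$, the optimal power of $q$ in the exponent for CVRPTW2 lies between $1-1/d$ (under ETH) and 1, and we do not determine it. We also do not settle whether CVRPTW2 has a PTAS for a fixed number of windows when both $q$ and $m$ are arbitrary. In that case our scheme is quasi-polynomial.
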